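\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Lag}{\mathscr{L}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Differentiability of the Value Function of Control Constrained Semilinear Parabolic Stabilization Problems for Small Data in $L^2(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
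\maketitle

\begin{abstract}
\noindent A short proof is given of the theorem of Kunisch and Priyasad on the differentiability of the value function of infinite horizon semilinear parabolic control problems with a norm constraint on the control. As in their work, the linear part is stabilizable and satisfies G\aa rding's inequality, and the nonlinearity is a $C^2$ substitution operator on the energy space. The classical implicit function theorem replaces the theory of generalized equations. For small initial data in $L^2(\Omega)$ it shows that the value function is even $C^2$, and that the optimal solution is the only local solution of small cost. The Hamilton-Jacobi-Bellman equation follows under the original regularity hypothesis. Local solutions of arbitrary size are treated under a second order condition.
\end{abstract}

\section{Introduction.}

An optimal feedback law is read off from the gradient of the value function $\V$, and the Hamilton-Jacobi-Bellman (HJB) equation has a classical meaning only where this gradient exists. Kunisch and Priyasad \cite{KP} established the required differentiability for the optimal stabilization of
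\[
y_t=\A y+\F(y)+Bu,\qquad \norm{u(t)}\le\eta,
\]
with a quadratic cost on an infinite horizon and small initial data in $L^2(\Omega)$. They write the optimality system as a generalized equation and verify its strong regularity in the sense of \cite{Rob,Don}. This takes an existence proof by weak compactness, a constraint qualification, a stability theory in two sets of norms, and several duality estimates for the adjoint state. The derivative of $\V$ is then computed by a separate argument.

We show that the classical inverse and implicit function theorems are enough. The proof rests on three observations. First, if $K$ is a stabilizing feedback and $u=v-Ky$, then the small trajectories are parametrized by $y(0)$ and $v$, and the cost is strictly convex in $v$. This gives existence, uniqueness and smooth dependence of the unconstrained minimizer at once. Second, $\F'(y)$ is a multiplication operator and hence symmetric, so that the adjoint equation can be solved in the energy space by a Neumann series. The minimizing control is therefore uniformly small, and the constraint is never active. Third, the segment in the variable $v$ from any small admissible trajectory to the minimizer stays admissible. This rules out other small local solutions.

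We use G\aa rding's inequality for $\A$, the stabilizability of $(\A,B)$, and the $C^2$ property of $\F$. The assumptions A4 and A5 of \cite{KP}, weak continuity of $\F$ and an additional bound on $\F'$, are not needed, and $\V$ turns out to be $C^2$ near the origin. Like the proof in \cite{KP}, the argument concerns local solutions which are small along with their initial datum; see Remark \ref{rmk:scope}. As a complement we obtain a $C^1$ local value function at every local solution which satisfies the first and second order conditions of \cite{KP}. There no smallness is required and the constraint may be active.

Let us relate this to earlier work. In finite dimensions and without constraints, smoothness of $\V$ near a stabilizable equilibrium is classical \cite{Luk}. Breiten, Kunisch and Pfeiffer \cite{BKP1,BKP2} proved it for unconstrained bilinear and Navier-Stokes problems. They obtain minimizers by compactness, derive the optimality system, and apply the inverse function theorem to that system with the help of a linear-quadratic problem. Convexity in $v$ lets us skip these steps. The method of \cite{KP} was carried over to data in $H^1(\Omega)$ in \cite{KP2}, where removing the smallness assumption under a second order condition is proposed for future work. A result of that type for tracking problems is due to Casas, Kunisch and Tr\"oltzsch \cite{CKT}. Finite horizon problems without control cost are treated in \cite{DJV}.

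Several of our tools are borrowed. Parametrizing trajectories by a stabilizing feedback is common in predictive control \cite{RKR} and in trajectory optimization \cite{Hau}. Inactivity of the constraints near the origin, and the resulting reduction to a finite horizon, are familiar from the constrained linear-quadratic regulator \cite{SR}. Inactivity for large times and the symmetry of $\F'(y)$ both appear in \cite{KP}.

Section \ref{sec:setting} contains the assumptions and the statements. The main theorem is proved in Section \ref{sec:main}, and the HJB equation is derived in Section \ref{sec:hjb}. Section \ref{sec:large}, on which nothing else depends, proves the complement. Section \ref{sec:app} gives two examples.

\section{The stabilization problem and its value function.}\label{sec:setting}

\subsection{Notation.}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $\cU$ a Hilbert space, and $I=(0,\infty)$. We put $Y=L^2(\Omega)$, $V=H^1_0(\Omega)$, and
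\[
U=L^2(I;\cU),\qquad Z=L^2(I;V^*),\qquad W=\{y\in L^2(I;V):\ y_t\in Z\},
\]
with $\norm{y}_W^2=\norm{y}^2_{L^2(I;V)}+\norm{y_t}_Z^2$. The space $W(0,T)$ is defined in the same way on $(0,T)$. The pairing of $Z$ with $L^2(I;V)$ is written $\ip{\cdot}{\cdot}$, and $B_X(r)$ is the open ball of radius $r$ about $0$ in a space $X$. We identify $Y$ and $U$ with their duals.

We use the following standard facts, see \cite{LM}. The space $C_c^\infty([0,\infty)\times\Omega)$ is dense in $W$, and $W$ embeds continuously into the space $C_b(\bar I;Y)$ of bounded continuous functions. Elements of $W$ tend to $0$ in $Y$ as $t\to\infty$, and
\begin{equation}\label{eq:parts}
\ip{z_t}{p}+\ip{p_t}{z}=-(z(0),p(0))_Y\qquad\text{for } z,p\in W.
\end{equation}

\subsection{Problem formulation and assumptions.}

A \emph{trajectory} from $y_0\in Y$ is a pair $(y,u)\in W\times U$ with
\begin{equation}\label{eq:state}
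y_t=\A y+\F(y)+Bu\quad\text{in } Z,\qquad y(0)=y_0.
\end{equation}
Fix $\alpha,\eta>0$. A trajectory is \emph{admissible} if $u\in\Uad=\{u\in U:\norm{u(t)}_\cU\le\eta\text{ a.e.}\}$. With $\ell(y,u)=\frac12\norm{y}_Y^2+\frac\alpha2\norm{u}_\cU^2$ and $J(y,u)=\int_0^\infty\ell(y,u)\,dt$, the problem is
\begin{equation}\label{P}\tag{$\mathcal P$}
\V(y_0)=\inf\{J(y,u):\ (y,u)\text{ is an admissible trajectory from }y_0\}.
\end{equation}
Local solutions refer to the topology of $W\times U$. Restricting the infimum to an open neighborhood $\cO$ of a local solution defines the \emph{local value function} $\V_\cO$. In the situations below, for small $\cO$ and nearby initial data, this infimum is attained at the only local solution in $\cO$. Thus $\V_\cO$ is the local value function of \cite{KP}.

\subsubsection*{Assumptions A.}
\begin{itemize}
\item[\textbf{A1}] $\A\in\cL(V,V^*)$, and there are $\rho\ge0$, $\theta>0$ with $\ip{\rho\phi-\A\phi}{\phi}_{V^*,V}\ge\theta\norm{\phi}_V^2$ for all $\phi\in V$. In particular $\A$, with domain $\mathcal D(\A)=\{\phi\in V:\A\phi\in Y\}$, generates an analytic semigroup on $Y$.
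\item[\textbf{A2}] $B\in\cL(\cU,Y)$, and for some $K\in\cL(Y,\cU)$ the semigroup generated by $\A_K=\A-BK$ is exponentially stable on $Y$.
\item[\textbf{A3}] $\F(y)=\ff\circ y$ for some $\ff\in C^1(\mathbb R)$. The map $\F:W\to Z$ is of class $C^2$, with $\F(0)=0$ and $\F'(0)=0$.
\end{itemize}
All of this is in force in \cite{KP}. The inequality in A1 is Consequence 1 there, and $\F'(0)=0$ is the normalization made in Remark 3.1 there.

Two properties of substitution operators will be used. The first is \emph{locality}: the values of $\F(y)$ on a time interval depend only on those of $y$ on that interval, and $\F$ commutes with time shifts. Hence a tail $(y,u)(T+\cdot)$ of a trajectory is a trajectory, and it can be replaced by any other trajectory from $y(T)$. It follows that tails of global (local) solutions are global (local) solutions. The second is \emph{symmetry}:
\begin{equation}\label{eq:sym}
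\ip{\F'(y)z}{p}=\ip{\F'(y)p}{z}\qquad\text{for } y,z,p\in W.
\end{equation}
Indeed, for $y,z,p\in C_c^\infty([0,\infty)\times\Omega)$ both sides equal $\iint\ff'(y)zp\,dx\,dt$, and both sides are continuous on $W^3$.

\subsection{Main Theorems.}

The first theorem corresponds to \cite[Theorems 3.1 and 4.1]{KP}.

\begin{thm}\label{thm:main}
Let A1--A3 hold. There exist $\delta,\eps>0$ such that the following is true for $y_0\in B_Y(\delta)$.
\begin{itemize}
\item[(i)] Problem \eqref{P} has a unique global solution $(\bar y,\bar u)$. It satisfies $J(\bar y,\bar u)<\eps$, and there is no other local solution with cost below $\eps$.
\item[(ii)] There is an adjoint state $\bar p\in W$ with
\begin{equation}\label{eq:adj}
-\bar p_t-\A^*\bar p-\F'(\bar y)\bar p=-\bar y,\qquad \alpha\bar u=B^*\bar p,
\end{equation}
and $\norm{\bar u(t)}_\cU\le\eta/2$ for all $t\ge0$. The map $y_0\mapsto(\bar y,\bar u,\bar p)$ vanishes at $0$ and is of class $C^1$ from $B_Y(\delta)$ to $W\times(U\cap C_b(\bar I;\cU))\times W$.
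\item[(iii)] $\V$ is of class $C^2$ on $B_Y(\delta)$, and $\V'(y_0)=-\bar p(0)$.
\end{itemize}
In particular, for each local solution with $y_0\in B_Y(\delta)$ and cost below $\eps$, the local value function coincides with $\V$ near $y_0$ and is of class $C^2$ there.
\end{thm}

The second theorem corresponds to \cite[Theorems 3.2 and 5.1]{KP}. Let $\mathbb P$ be the projection of $\cU$ onto the closed ball of radius $\eta$, and put $G(y)=\mathbb P\big(-\frac1\alpha B^*\V'(y)\big)$ for $y\in B_Y(\delta)$. The minus sign is dictated by (ii) and (iii); compare \cite[Theorem 2.2]{KP2}.

\begin{thm}\label{thm:hjb}
Let A1--A3 hold and let $y_0\in B_Y(\delta)$. Then $\bar u(t)=G(\bar y(t))$ whenever $\bar y(t)\in B_Y(\delta)$, and thus for all $t\ge0$ if $y_0$ is small enough. If in addition $y_0\in\mathcal D(\A)$ and $\F(\bar y)\in C([0,T);Y)$ for some $T>0$, then
\begin{equation}\label{eq:hjb}
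\big(\V'(y_0),\A y_0+\ff(y_0)\big)_Y+\frac12\norm{y_0}_Y^2+\frac\alpha2\norm{G(y_0)}_\cU^2+\big(B^*\V'(y_0),G(y_0)\big)_\cU=0.
\end{equation}
\end{thm}

The third theorem is the complement announced above. Its hypotheses are implied by the first order condition and the positive definiteness assumption of \cite[Section 2]{KP}.

\begin{thm}\label{thm:large}
Let A1--A3 hold and let $(\hat y,\hat u)$ be a local solution of \eqref{P} for an arbitrary $\hat y_0\in Y$. Assume that, for some $\hat p\in L^2(I;V)$ and $\kappa>0$, the Lagrangian $\Lag(y,u)=J(y,u)+\ip{y_t-\A y-\F(y)-Bu}{\hat p}$ satisfies
\begin{align}
\Lag'(\hat y,\hat u)(z,u-\hat u)&\ge0&&\text{for all } u\in\Uad,\label{eq:foc}\\
\Lag''(\hat y,\hat u)(z,w)^2&\ge\kappa\norm{w}_U^2&&\text{if } w\in U\text{ and } z_t=\A z+\F'(\hat y)z+Bw,\label{eq:soc}
\end{align}
whenever $z\in W$ and $z(0)=0$. Then there is a neighborhood $\cO$ of $(\hat y,\hat u)$ which contains exactly one local solution for each $y_0$ near $\hat y_0$. Near $\hat y_0$ this solution is a Lipschitz function of $y_0$, its cost is $\V_\cO(y_0)$, and $\V_\cO$ is of class $C^1$ with Lipschitz derivative.
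\end{thm}

\begin{rmk}\label{rmk:scope}
Theorem 3.1 of \cite{KP} is worded for each local solution with small initial datum. Its proof applies to these local solutions the bound $\max\{\norm{\bar y}_W,\norm{\bar u}_U\}\le M\norm{y_0}_Y$, which \cite[Lemma 4.5]{KP} provides for a global solution; see the proofs of Proposition 4.1 and Lemma 4.7 there. The bound yields \eqref{eq:foc} and \eqref{eq:soc}, and it is through these conditions that the local value function of \cite{KP} is defined.

For small $y_0$ the bound implies $J<\eps$. Hence Theorem \ref{thm:main} alone covers the local solutions treated in \cite{KP}. Theorem \ref{thm:large} covers all others which satisfy \eqref{eq:foc} and \eqref{eq:soc}. We claim nothing about local solutions of large cost at which these conditions fail, and the argument of \cite{KP} does not reach them either.
\end{rmk}

\section{Proof of Theorem \ref{thm:main}.}\label{sec:main}

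\subsection{Two lemmas on the state equation.}

From parabolic theory we need only Lions' theorem, see \cite[Chapter 3]{LM} and \cite[Part II]{BDDM}. It states that if $\A_0$ satisfies A1 and $T<\infty$, then $y\mapsto(y_t-\A_0y,y(0))$ is an isomorphism from $W(0,T)$ onto $L^2(0,T;V^*)\times Y$. For right hand sides in $L^2(0,T;Y)$ the solution is given by the variation of constants formula. This applies to $\A$, $\A-\rho$ and $\A_K$. The first lemma is the well-known version on the half-line.

\begin{lemma}\label{lem:lin}
The operators $L_\rho y=(y_t-\A y+\rho y,\,y(0))$ and $L_Ky=(y_t-\A_Ky,\,y(0))$ are isomorphisms from $W$ onto $Z\times Y$. The operator $\Lambda p=-p_t-\A_K^*p$ is an isomorphism from $W$ onto $Z$.
\end{lemma}

\begin{proof}
All three operators are bounded, so it suffices to prove bijectivity. Let $(f,y_0)\in Z\times Y$. For $L_\rho$ we combine Lions' theorem with the energy estimate $\theta\norm{y}^2_{L^2(0,T;V)}\le\norm{y_0}_Y^2+\theta^{-1}\norm{f}_Z^2$, which is uniform in $T$.

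Next let $y$ be the unique solution of $y_t=\A_Ky+f$, $y(0)=y_0$, and let $y_1=L_\rho^{-1}(f,y_0)$. Then
\[
y(t)-y_1(t)=\int_0^te^{\A_K(t-s)}(\rho-BK)y_1(s)\,ds,
\]
so $y\in L^2(I;Y)$ by A2 and Young's inequality. Hence $y=L_\rho^{-1}(f+(\rho-BK)y,\,y_0)\in W$.

It follows that $L_K^*:L^2(I;V)\times Y\to W^*$ is bijective. If $L_K^*(p,p_0)=f\in Z$, then $-p_t-\A_K^*p=f$ in the sense of distributions, so $p\in W$ and $\Lambda p=f$. Finally \eqref{eq:parts} gives $\Lambda p=L_K^*(p,p(0))$ for $p\in W$, so $\Lambda$ is injective.
\end{proof}

From now on $M=\norm{L_\rho^{-1}}$, where $Z\times Y$ carries the sum norm.

\begin{lemma}\label{lem:small}
Every neighborhood of $0$ in $W\times U$ contains, for some $\eps>0$, all trajectories with $\norm{y(0)}_Y<\eps$ and $J(y,u)<\eps$.
\end{lemma}

\begin{proof}
Since $\alpha\norm{u}_U^2<2\eps$, only $y$ has to be estimated. By A3, for every sufficiently small $s>0$ we have $M\norm{\F(z)}_Z\le s/2$ whenever $\norm{z}_W=s$. Given such an $s$, choose $\eps$ so small that $\gamma=M(\norm{y(0)}_Y+\norm{\rho y+Bu}_Z)<s/2$ for all trajectories in question. The functions
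\[
y^T=L_\rho^{-1}\big(\mathbf 1_{(0,T)}(\rho y+Bu+\F(y)),\ y(0)\big),\qquad T\in[0,\infty],
\]
form a continuous path in $W$ with $\norm{y^0}_W\le\gamma$ and $y^\infty=y$. On $(0,T)$ we have $y^T=y$ by uniqueness for the linear equation, and so $\F(y^T)=\F(y)$ there. Therefore $\norm{y^T}_W\le\gamma+M\norm{\F(y^T)}_Z$. This excludes $\norm{y^T}_W=s$, and by continuity $\norm{y}_W<s$.
\end{proof}

\subsection{Minimization in feedback coordinates.}

\noindent\underline{Step 1: (The cost is locally strictly convex).}
With $u=v-Ky$, equation \eqref{eq:state} becomes
\[
\Phi(y):=L_Ky-(\F(y),0)=(Bv,y_0).
\]
Here $\Phi(0)=0$ and $\Phi'(0)=L_K$. By the inverse function theorem, $\Phi$ is a $C^2$ diffeomorphism from a neighborhood $N$ of $0$ in $W$ onto a neighborhood of $0$ in $Z\times Y$. For small $r>0$ we thus obtain $C^2$ maps on $D=B_Y(r)\times B_U(r)$,
\[
S(y_0,v)=\Phi^{-1}(Bv,y_0),\qquad j(y_0,v)=J\big(S(y_0,v),\,v-KS(y_0,v)\big).
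\]
Since $J'(0,0)=0$, we have $j'(0,0)=0$ and, with $z=S_v(0,0)w$,
\[
j_{vv}(0,0)(w,w)=\norm{z}^2_{L^2(I;Y)}+\alpha\norm{w-Kz}_U^2\ \ge\ \frac{\norm{w}_U^2}{\norm{K}^2+1/\alpha}.
\]
The inequality follows from $\norm{w}_U\le\norm{K}\norm{z}_{L^2(I;Y)}+\norm{w-Kz}_U$ by Cauchy-Schwarz. We fix $r$ so small that $j_{vv}$ is uniformly positive definite on $D$ and that, on $D$,
\begin{equation}\label{eq:lip}
\norm{KS(y_0,v)-KS(y_0,\tilde v)}_{C_b(\bar I;\,\cU)}\le\frac{\eta}{8r}\norm{v-\tilde v}_U.
\end{equation}
The latter is possible because $S$ is Lipschitz near the origin, while $\eta/(8r)\to\infty$ as $r\to0$.

\medskip
\noindent\underline{Step 2: (The problem without constraint).}
The implicit function theorem, applied to $j_v=0$, provides $\delta\in(0,r)$ and a $C^1$ map $\bar v:B_Y(\delta)\to B_U(r)$ with $\bar v(0)=0$ and $j_v(y_0,\bar v(y_0))=0$. By strict convexity, $\bar v=\bar v(y_0)$ is the unique minimizer of $j(y_0,\cdot)$ on $B_U(r)$. We put $\bar y=S(y_0,\bar v)$ and $\bar u=\bar v-K\bar y$.

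By Lemma \ref{lem:small} there is $\eps\in(0,r)$ such that every trajectory with $\norm{y_0}_Y<\eps$ and $J(y,u)<\eps$ satisfies $y\in N$ and $v=u+Ky\in B_U(r)$. For these trajectories
\begin{equation}\label{eq:chart}
y=S(y_0,v)\qquad\text{and}\qquad J(y,u)=j(y_0,v).
\end{equation}
We reduce $\delta$ so that $\delta\le\eps$ and $J(\bar y,\bar u)<\eps$ for $y_0\in B_Y(\delta)$. Then $(\bar y,\bar u)$ is the unique minimizer of $J$ among all trajectories from $y_0$, admissible or not.

\medskip
\noindent\underline{Step 3: (The constraint is inactive).}
Since $\F'(0)=0$, the operator $\Lambda-\F'(\bar y):W\to Z$ is invertible after a further reduction of $\delta$. Define
\begin{equation}\label{eq:defp}
\bar p=\big(\Lambda-\F'(\bar y)\big)^{-1}(\alpha K^*\bar u-\bar y)\in W.
\end{equation}
This is a $C^1$ function of $y_0$ which vanishes at $y_0=0$. For $(h,w)\in Y\times U$, the function $z=S'(y_0,\bar v)(h,w)$ solves $z_t-\A_Kz-\F'(\bar y)z=Bw$, $z(0)=h$. By \eqref{eq:defp}, \eqref{eq:parts} and \eqref{eq:sym},
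\begin{equation}\label{eq:grad}
\begin{aligned}
j'(y_0,\bar v)(h,w)&=(\bar y,z)_{L^2(I;Y)}+\alpha(\bar u,w-Kz)_U\\
&=\alpha(\bar u,w)_U-\ip{\Lambda\bar p-\F'(\bar y)\bar p}{z}\\
&=(\alpha\bar u-B^*\bar p,w)_U-(\bar p(0),h)_Y.
\end{aligned}
\end{equation}
Thus $j_v(y_0,\bar v)=0$ means $\alpha\bar u=B^*\bar p$. The terms containing $K$ in \eqref{eq:defp} now cancel, which gives \eqref{eq:adj}. As $W$ embeds into $C_b(\bar I;Y)$, the map $y_0\mapsto\bar u$ is $C^1$ with values in $C_b(\bar I;\cU)$. A last reduction of $\delta$ gives $\norm{\bar u(t)}_\cU\le\eta/2$ for all $t$, and (ii) is proved.

In particular $(\bar y,\bar u)$ is admissible. By Step 2 it is the unique global solution of \eqref{P}, and $\V(y_0)=j(y_0,\bar v(y_0))$. The chain rule and \eqref{eq:grad} yield $\V'(y_0)=-\bar p(0)$. The right hand side is $C^1$ in $y_0$, which proves (iii).

\medskip
\noindent\underline{Step 4: (There is no other local solution with cost below $\eps$).}
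Let $(y,u)\ne(\bar y,\bar u)$ be an admissible trajectory from $y_0$ with $J(y,u)<\eps$. Then \eqref{eq:chart} holds with $v\ne\bar v$. For $s\in(0,1]$ put $v_s=(1-s)v+s\bar v$, $y_s=S(y_0,v_s)$, and
\[
u_s=v_s-Ky_s=(1-s)u+s\bar u+K(y-y_s)+sK(\bar y-y).
\]
Since $\norm{v-\bar v}_U<2r$, estimate \eqref{eq:lip} bounds each of the last two terms by $s\eta/4$. Hence
\[
\norm{u_s(t)}_\cU\le(1-s)\eta+\frac{s\eta}2+\frac{s\eta}2=\eta\qquad\text{a.e.},
\]
and $(y_s,u_s)$ is admissible. By convexity, $J(y_s,u_s)\le(1-s)J(y,u)+sJ(\bar y,\bar u)<J(y,u)$. As $(y_s,u_s)\to(y,u)$ in $W\times U$ for $s\to0$, the pair $(y,u)$ is not a local solution. This completes (i).

The last assertion of the theorem follows from (i) and the continuity of $y_0\mapsto(\bar y,\bar u)$. \qed

\section{Proof of Theorem \ref{thm:hjb}: The feedback law and the HJB equation.}\label{sec:hjb}

This is the usual dynamic programming argument, as in \cite{BKP1,KP}. It is shorter here because the optimal control is already known. By Theorem \ref{thm:main} we have $\bar u(0)=-\frac1\alpha B^*\V'(y_0)$. This vector has norm at most $\eta/2$, so it equals $G(y_0)$. The tail of $(\bar y,\bar u)$ from time $t$ is a global solution for the initial datum $\bar y(t)$. If $\bar y(t)\in B_Y(\delta)$, it is the one from Theorem \ref{thm:main}, and consequently
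\begin{equation}\label{eq:dpp}
\bar u(t)=G(\bar y(t)),\qquad \V(\bar y(t))=\int_t^\infty\ell(\bar y,\bar u)\,ds.
\end{equation}

Under the additional hypotheses, $g=\F(\bar y)+B\bar u$ belongs to $C([0,T);Y)$. Taking $t_n\to0$ with $\bar y(t_n)\to y_0$ a.e.\ in $\Omega$, we see that $g(0)=\ff(y_0)+BG(y_0)$. Since $y_0\in\mathcal D(\A)$, the function
\[
\bar y(t)=e^{\A t}y_0+\int_0^te^{\A(t-s)}g(s)\,ds
\]
has the right derivative $\A y_0+g(0)$ in $Y$ at $t=0$. Differentiating the second identity in \eqref{eq:dpp} at $t=0$ gives \eqref{eq:hjb}. \qed

\medskip
Since tails are optimal, \eqref{eq:hjb} also holds at every point $\bar y(t)\in B_Y(\delta)\cap\mathcal D(\A)$ with $t<T$.

\section{Proof of Theorem \ref{thm:large}: Local solutions of arbitrary size.}\label{sec:large}

We use the function $\V$ of Theorem \ref{thm:main} as a terminal cost. Fix $T>0$ with $\norm{\hat y(T)}_Y<\delta$ and $\int_T^\infty\ell(\hat y,\hat u)\,dt<\eps$. The tail of $(\hat y,\hat u)$ from $T$ is a local solution, so it is the global solution for $\hat y(T)$. In particular $\norm{\hat u(t)}_\cU\le\eta/2$ for $t>T$. Let $U^T$ and $\Uad^T$ consist of the restrictions to $(0,T)$ of the elements of $U$ and $\Uad$. We keep the symbols $\hat y,\hat u$ for their restrictions. By locality, $\F$ induces a $C^2$ map from $W(0,T)$ to $L^2(0,T;V^*)$.

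\medskip
\noindent\underline{Step 1: (The linearized equation on $(0,T)$).}
We claim that $z\mapsto(z_t-\A z-\F'(\hat y)z,\,z(0))$ is an isomorphism from $W(0,T)$ onto $L^2(0,T;V^*)\times Y$. It suffices to consider $z(0)=0$. Approximating $\hat y$ in $W$ by a test function, we write $\F'(\hat y)$ as the sum of a multiplication by a bounded function and an operator of norm at most $1/(4M)$ in $\cL(W,Z)$. For $\tau\le T$, reflection at $\tau$ and extension by zero turn $z|_{(0,\tau)}$ into an element of $W$ of norm $\sqrt2\norm{z}_{W(0,\tau)}$. By locality,
\[
M\norm{\F'(\hat y)z}_{L^2(0,\tau;V^*)}\le\tfrac12\norm{z}_{W(0,\tau)}+C\norm{z}_{L^2(0,\tau;Y)}.
\]
Let $z_t-\A z-\sigma\F'(\hat y)z=f$ with $\sigma\in[0,1]$. On $(0,\tau)$, $z$ coincides with $L_\rho^{-1}(\mathbf 1_{(0,\tau)}(f+\rho z+\sigma\F'(\hat y)z),0)$. Hence, with $C$ independent of $\tau$ and $\sigma$,
\[
\norm{z(\tau)}_Y^2\le\norm{z}_{W(0,\tau)}^2\le C\norm{f}^2_{L^2(0,T;V^*)}+C\int_0^\tau\norm{z}_Y^2\,dt.
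\]
Gronwall's lemma gives $\norm{z}_{W(0,T)}\le C\norm{f}_{L^2(0,T;V^*)}$ uniformly in $\sigma$. The claim follows from Lions' theorem, which is the case $\sigma=0$, by the method of continuity.

\medskip
\noindent\underline{Step 2: (Reduction to a finite horizon).}
By Step 1 and the inverse function theorem, for $(y_0,u)$ near $(\hat y_0,\hat u)$ in $Y\times U^T$ the state equation has a unique solution $y\in W(0,T)$ near $\hat y$, and $y$ is a $C^2$ function of $(y_0,u)$. We continue $(y,u)$ beyond $T$ by the global solution for $y(T)$. This gives a trajectory $X(y_0,u)\in W\times U$, admissible if $u\in\Uad^T$, with cost
\[
k(y_0,u)=\int_0^T\ell(y,u)\,dt+\V(y(T)).
\]
By Theorem \ref{thm:main}, $X$ is $C^1$ and $k$ is $C^2$. As $X(\hat y_0,\hat u)=(\hat y,\hat u)$, the control $\hat u$ is a local minimizer of $k(\hat y_0,\cdot)$ on $\Uad^T$.

By \eqref{eq:foc}, $\Lag_y(\hat y,\hat u)z=0$ if $z(0)=0$. Moreover $\Lag_u(\hat y,\hat u)=\alpha\hat u-B^*\hat p$ vanishes on $(T,\infty)$, where the constraint is inactive. Since $k=\Lag\circ X$, Taylor's formula for $\Lag$ gives, for $w\in U^T$ and $\xi=X_u(\hat y_0,\hat u)w$,
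\[
k(\hat y_0,\hat u+sw)=k(\hat y_0,\hat u)+s\,(\alpha\hat u-B^*\hat p,w)_{U^T}+\frac{s^2}2\Lag''(\hat y,\hat u)\xi^2+o(s^2).
\]
The pair $\xi$ solves the linearized equation with zero initial value, and its control equals $w$ on $(0,T)$. Thus \eqref{eq:soc} yields $k_{uu}(\hat y_0,\hat u)(w,w)\ge\kappa\norm{w}_{U^T}^2$.

\medskip
\noindent\underline{Step 3: (Convex minimization with a parameter).}
The rest is a standard argument, compare \cite{BS}. Choose closed balls $D_1$ about $\hat y_0$ and $D_2$ about $\hat u$ such that $k_{uu}\ge\kappa/2$ and $\norm{k''}\le C$ on $D_1\times D_2$. For $a\in D_1$, the strongly convex function $k(a,\cdot)$ has a unique minimizer $u_a$ on $\Uad^T\cap D_2$, and $u_{\hat y_0}=\hat u$. The variational inequalities for $u_a$ and $u_b$ give
\[
\frac\kappa2\norm{u_a-u_b}^2\le\big(k_u(a,u_a)-k_u(a,u_b)\big)(u_a-u_b)\le\big(k_u(b,u_b)-k_u(a,u_b)\big)(u_a-u_b),
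\]
so that $\norm{u_a-u_b}\le(2C/\kappa)\norm{a-b}_Y$. The minimum $m(a)=k(a,u_a)$ satisfies
\[
k(a,u_a)-k(b,u_a)\le m(a)-m(b)\le k(a,u_b)-k(b,u_b).
\]
Both bounds equal $k_{y_0}(b,u_b)(a-b)+O(\norm{a-b}_Y^2)$. Hence $m$ has the Lipschitz derivative $m'(b)=k_{y_0}(b,u_b)$ in the interior of $D_1$.

Finally, take $\cO$ so small that every trajectory $(y,u)\in\cO$ has the following properties: $(y(0),u|_{(0,T)})\in D_1\times D_2$, its state on $(0,T)$ is the one from Step 2, $\norm{y(T)}_Y<\delta$, and its cost after $T$ is below $\eps$. If such a trajectory from $a$ is admissible, then $J(y,u)\ge k(a,u|_{(0,T)})\ge m(a)$. For $a$ near $\hat y_0$ we have $X(a,u_a)\in\cO$, so this is a local solution and $\V_\cO(a)=m(a)$. Conversely, a local solution in $\cO$ has an optimal tail by Theorem \ref{thm:main}(i). It therefore equals $X(a,u)$ for a local minimizer $u$ of $k(a,\cdot)$ on $\Uad^T\cap D_2$, and $u=u_a$ by convexity. \qed

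\section{Applications.}\label{sec:app}

Since A1--A3 are among the hypotheses of \cite{KP}, our theorems apply whenever those do. For a polynomial nonlinearity, A3 reduces to a multilinear estimate. Then $\F$ is of class $C^\infty$, and the proof of Theorem \ref{thm:main} shows that $\V$ is $C^\infty$ near the origin.

\subsection{Fisher's equation.}
Let $d\le4$, $\A=\Delta+1$ and $\ff(s)=-s^2$, and let $B$ satisfy A2. The embedding $V\subset L^4(\Omega)$ gives $\norm{\phi_1\phi_2}_{V^*}\le C\norm{\phi_1}_Y\norm{\phi_2}_V$. Hence multiplication is bounded from $W\times W$ to $Z$, and A3 holds.

\subsection{A cubic nonlinearity in one dimension.}
Let $d=1$, $\A=\Delta$ and $\ff(s)=\pm s^3$. Then A2 holds with $K=0$ for every $B\in\cL(\cU,Y)$. The embedding $V\subset L^\infty(\Omega)$ gives $\norm{\phi_1\phi_2\phi_3}_{V^*}\le C\norm{\phi_1}_Y\norm{\phi_2}_Y\norm{\phi_3}_V$, and A3 follows. Thus $\V$ is smooth on a full neighborhood of $0$ in $L^2(\Omega)$. In \cite[Section 6.3]{KP} the verification of A5 for this example requires $y_0\in H_0^1(\Omega)$.

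\end{document}
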